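\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\simC}{\sim_{\scriptscriptstyle\#}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\MSO}{\mathsf{MSO}}
\newcommand{\CML}{\mathsf{CML}}
\newcommand{\CMLD}{\mathsf{CML}^{\Delta}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Led}{\mathfrak{L}}
\newcommand{\diam}[1]{\Diamond^{\geq #1}}
\newcommand{\diff}[1]{\Delta^{\geq #1}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

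\title{No effective FO or MSO syntax for counting bisimulation
invariance over finite transitive frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract:}
Over finite Kripke structures, graded modal logic expresses exactly the
first-order properties that are invariant under counting
bisimulation~\cite{Otto}. Otto suggests that similar characterisations
may hold over special classes of frames, as they do for plain
bisimulation~\cite{DawarOtto}. We show that over finite transitive
frames there is none, for any logic with an effective translation into
first-order or even monadic second-order logic: \emph{every recursively
enumerable set of invariant $\MSO$-formulae misses some invariant
first-order property}. The same holds over finite preorders and finite
partial orders and, given a fixed finite supply of propositions, over the
class of all L\"ob frames. With that supply of propositions, an effective
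first-order syntax already fails to exist over finite strict partial orders of
height at most~$4$. This is sharp, since up to height~$3$ an explicit
extension of graded modal logic is expressively complete. We also settle
the question for the fifteen classes of finite frames in the modal cube.
Graded modal logic captures the invariant first-order properties over
ten of them, two need the extension, and the remaining three admit no
effective syntax within $\MSO$.

\section{Counting along transitive edges}

We use one accessibility relation and finitely many basic propositions.
In a Kripke structure $\M=(W,E,(P_j))$ the set of successors of $x$ is
$E[x]$, and $x$ \emph{sees} the members of this set. The \emph{colour}
of a world is the set of propositions true at it. As in~\cite{Otto},
$\CML$ is graded modal logic, in which $\diam{k}\phi$ says that at least
$k$ successors satisfy $\phi$. Formulae of first-order logic $\FO$ and of
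monadic second-order logic $\MSO$ have one free variable, for the
distinguished world. A class of frames also stands for the class of
pointed Kripke structures on these frames. The \emph{height} of a strict
or reflexive partial order is the largest number of worlds in a chain.

A \emph{counting bisimulation} is a relation $Z$ between the worlds of
two structures such that, for $(x,x')\in Z$, the colours of $x$ and $x'$
agree and every finite set of successors of either world can be mapped
injectively, along $Z$, into the successors of the other. We write
$\M,w\simC\M',w'$ if some such $Z$ contains $(w,w')$, and call the
$\simC$-class of a world its \emph{type}. A formula is \emph{invariant
over} a class $\mathcal C$ if it does not distinguish $\simC$-equivalent
members of $\mathcal C$. Every pointed structure is equivalent to its
\emph{generated} substructure, on the worlds reachable from~$w$.

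A characterisation theorem replaces invariance by membership in a set of
formulae that can be listed. The following notion retains only this
feature.

\begin{definition}[effective syntax]
Let $L$ be $\FO$ or $\MSO$. An \emph{effective $L$-syntax over
$\mathcal C$} is a recursively enumerable set $\Phi\subseteq L$ such that
\begin{itemize}
\item[(i)] every member of $\Phi$ is invariant over $\mathcal C$;
\item[(ii)] every \emph{first-order} formula that is invariant over
$\mathcal C$ is equivalent over $\mathcal C$ to a member of $\Phi$.
\end{itemize}
\end{definition}

By~\cite{Otto}, the standard translations of $\CML$-formulae form an
effective $\FO$-syntax over the class of all finite frames. To ask for an
effective $\MSO$-syntax is to ask for less. Such a syntax may use fixed
points or path quantifiers and may define properties outside $\FO$, and
it need not cover all invariant $\MSO$-properties.

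Call an equivalence relation on a disjoint union of finite Kripke
structures \emph{stable} if equivalent worlds have the same colour and
equally many successors in each class.

\begin{observation}\label{stable}
On finite structures, $\simC$ is the coarsest stable equivalence. On
finite loop-free structures, it does not change if a loop is added at
every world.
\end{observation}

\begin{proof}
The equivalence $\simC$ is itself a counting bisimulation. Applied to the
successors in one class, the definition shows that it is stable.
Conversely, a stable equivalence is a counting bisimulation, since
successors can be matched class by class. Adding loops gives each world
one more successor in its own class, and so does not affect stability.
\end{proof}

Transitivity has two effects. The distinguished world counts all the
worlds that matter, so that none of them can be duplicated by
unravelling. Moreover, if $x$ sees $y$ then $E[y]\subseteq E[x]$, so that
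finite counts can be \emph{subtracted}. Call $y\in E[w]$ \emph{singular}
if no other world in $E[w]$ has its type.

\begin{lemma}\label{singular}
Let $\M,w\simC\M',w'$, where both structures are finite and transitive.
There is a type-preserving bijection $x\mapsto x'$ from $E[w]$ to
$E'[w']$. For all $x\in E[w]$ and all singular $y$:
\begin{itemize}
\item[(i)] $x$ sees $y$ if, and only if, $x'$ sees $y'$;
\item[(ii)] if $x$ sees $y$, then $E[x]\setminus E[y]$ and
$E'[x']\setminus E'[y']$ contain equally many worlds of each type.
\end{itemize}
\end{lemma}

\begin{proof}
The bijection exists by stability, and it maps singular worlds to
singular worlds. As $E[x]\subseteq E[w]$, the world $x$ sees $y$ exactly
if it has a successor of the type of $y$. The same is true of $x'$ and
$y'$, which gives~(i). In~(ii) we therefore have $E[y]\subseteq E[x]$ and
$E'[y']\subseteq E'[x']$, and the claim follows by subtraction.
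\end{proof}

Subtraction suggests a natural extension of $\CML$.

\begin{definition}
$\CMLD$ has the propositions, boolean connectives and formulae
$\diam{k}\beta$, where $\beta$ is a boolean combination of expressions
$\phi$ and $\diff{m}\phi$ with $\phi\in\CMLD$. Such $\beta$ is evaluated
at an edge $(x,y)$. There $\phi$ holds if it holds at $y$, and
$\diff{m}\phi$ holds if at least $m$ worlds in the symmetric difference
of $E[x]$ and $E[y]$ satisfy $\phi$. The formula $\diam{k}\beta$ holds
at $x$ if $\beta$ holds at $(x,y)$ for at least $k$ successors~$y$.
\end{definition}

Recall that a frame is \emph{Euclidean} if $E[x]\subseteq E[y]$ whenever
$x$ sees $y$.

\begin{lemma}\label{deltainv}
$\CMLD$ translates effectively into $\FO$. Its formulae are invariant
over finite transitive frames and over finite Euclidean frames.
\end{lemma}

\begin{proof}
The translation is read off the definition. Suppose inductively that the
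truth of $\phi$ depends only on types. In both classes, $E[x]$ and $E[y]$
are comparable under inclusion if $x$ sees $y$. So the number of
$\phi$-worlds in their symmetric difference is the absolute difference of
the numbers of $\phi$-successors of $x$ and of $y$. It depends only on
the types of $x$ and $y$. By stability, the truth of $\diam{k}\beta$ then
depends only on types.
\end{proof}

\begin{example}
Let $w$ see a world $y$, and let both see the same $c\geq 1$ dead ends.
Then $\Diamond(\Diamond\top\wedge\neg\diff{2}\top)$ holds at $w$. It fails
once we add a dead end seen only by $w$. No $\CML$-formula with grades up
to $c$ notices the change. So $\CML$ is not expressively complete over
finite strict partial orders of height~$3$.
\end{example}

We shall see that $\CMLD$ repairs this defect at height~$3$, and that no
effective first-order syntax repairs it at height~$4$.

\section{Non-existence theorems through hidden balances}

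In this section $\Pi$ is a fixed finite set of propositions, specified in
the proofs. We let $\mathcal P_h$ be either the class of finite strict
partial orders of height at most $h$, or the class of finite reflexive
partial orders of height at most $h$. The theorems hold for both choices.

\begin{theorem}\label{thmFO}
In a finite signature containing $\Pi$, let $\Phi$ be a recursively
enumerable set of $\FO$-formulae that are invariant over $\mathcal P_4$.
Then some $\FO$-formula is invariant over all finite transitive frames
but not equivalent over $\mathcal P_4$ to any member of $\Phi$.
\end{theorem}

\begin{theorem}\label{thmMSO}
In a finite signature containing $\Pi$, let $\Phi$ be a recursively
enumerable set of $\MSO$-formulae that are invariant over $\mathcal P_5$.
Then some $\FO$-formula is invariant over all finite transitive frames
but not equivalent over $\mathcal P_5$ to any member of $\Phi$.
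\end{theorem}

Two variations of the proof remove the need for propositions and for
finiteness, respectively. A \emph{L\"ob frame} is a transitive frame,
finite or infinite, without an infinite sequence $x_0Ex_1Ex_2\cdots$.

\begin{theorem}\label{thmvar}
\mbox{}
\begin{itemize}
\item[(i)] In every finite signature, including the one without
propositions, there is no effective $\MSO$-syntax over any class of
finite transitive frames that contains $\mathcal P_6$.
\item[(ii)] In a finite signature containing $\Pi$, there is no effective
$\MSO$-syntax over the class of all L\"ob frames.
\end{itemize}
\end{theorem}

Part~(i) covers the finite transitive frames, the serial ones among
them, finite preorders, and finite strict or reflexive partial orders.
Over these classes it also excludes an effective characterisation of the
invariant fragment of $\MSO$ by $\MSO$-formulae.

The proofs use a formula which asks which of two worlds $u,v$ is seen by
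a third world. This question respects $\simC$ as long as $u$ and $v$ have
different types. We arrange that their types can coincide only if a given
machine halts. The coincidence consists in equalities between
cardinalities, in a family of structures whose theory is decidable. So
one can \emph{decide} whether a candidate formula answers the question
correctly on that family, and an invariant candidate that passes this
test certifies that the machine does not halt.

\medskip
We first isolate the cardinality equations. Let $\tau$ be a finite
signature consisting of $<$, unary predicates including $A,D^+,D^-$, and
unary function symbols including $\pre$ and $\acc$.

\begin{definition}
A \emph{ledger} is, up to isomorphism, a $\tau$-structure on
$\{0,\dots,n\}$ with its natural order in which
\begin{itemize}
\item[--] $g(a)\leq a$ for every function $g$, and $\pre(a)=a-1$ for
$a>0$;
\item[--] $A=\{0,\dots,m-1\}$ for some $1\leq m<n$, and $\acc$ takes its
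values in $A$;
\item[--] $D^+$ and $D^-$ are disjoint subsets of $\{m+1,\dots,n\}$.
\end{itemize}
The members of $A$ are the \emph{accounts}, and $m,\dots,n$ are the
\emph{entries}. Those in $D^+$ are \emph{deposits} and those in $D^-$ are
\emph{withdrawals}. The \emph{balance} of an account $i$ is
\[
|D^+\cap\acc^{-1}(i)|-|D^-\cap\acc^{-1}(i)|.
\]
The ledger is \emph{balanced} if all balances are $0$.
\end{definition}

Among finite structures, being a ledger is a first-order condition. By a
\emph{copying interpretation} we mean a first-order definition of one
structure on a subset of a fixed number of disjoint copies of another.
Formulae of $\FO$ and of $\MSO$ can be pulled back effectively along
copying interpretations. For $\FO$ this remains true if the new elements
are tuples of old ones. We also use that validity of $\MSO$-sentences
over finite words is decidable~\cite{Buchi}.

\begin{lemma}\label{families}
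For $L=\FO$ and for $L=\MSO$ there are a signature $\tau$, a recursively
enumerable but undecidable set $H\subseteq\N$, a computable sequence of
first-order $\tau$-sentences $\alpha_e$, and classes $\mathcal K_e$ of
ledgers satisfying $\alpha_e$, such that
\begin{itemize}
\item[(i)] if $e\notin H$, then no ledger satisfying $\alpha_e$ is
balanced;
\item[(ii)] if $e\in H$, then some member of $\mathcal K_e$ is balanced;
\item[(iii)] given $e$ and an $L$-sentence, it is decidable whether the
sentence holds throughout $\mathcal K_e$.
\end{itemize}
For $L=\FO$, all members of $\mathcal K_e$ have a single account.
\end{lemma}

\begin{proof}
\emph{The case of $\FO$.}
Since every recursively enumerable set is
Diophantine~\cite{Matiyasevich}, there are polynomials
$p,p'\in\N[x_0,\dots,x_r]$ for which
\[
H=\{e\colon p(e,x_1,\dots,x_r)=p'(e,x_1,\dots,x_r)
\mbox{ has a solution in }\N\}
\]
is undecidable. Write $p=\mu_1+\dots+\mu_{s_0}$ and
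$p'=\mu_{s_0+1}+\dots+\mu_s$, where each $\mu_j$ is a product
$\mu_{j,1}\cdots\mu_{j,d}$ of $d$ factors, each a variable or $1$.

Given values $\bar x$ with $x_0=e$ and $N\geq\max(s,x_0,\dots,x_r)$, form
the following ledger. It has one account. Its entries are first the
\emph{numbers} $1,\dots,N$ and then the \emph{cells}
$(j,a_1,\dots,a_d)\in\{1,\dots,N\}^{d+1}$ in lexicographic order. There
are predicates for the set of numbers and for the sets
$X_i=\{1,\dots,x_i\}$. Functions $\pi_0,\dots,\pi_d$ map a cell to its
coordinates and fix all other elements. A cell with $j\leq s$ and
$a_l\leq\mu_{j,l}(\bar x)$ for all $l$ is a deposit if $j\leq s_0$ and a
withdrawal otherwise, and there are no other deposits or withdrawals. The
balance is thus $p(\bar x)-p'(\bar x)$. Let $\mathcal K_e$ consist of
these ledgers.

The sentence $\alpha_e$ says that there is one account, that the numbers
form an initial segment of at least $s$ entries, and that the $\pi_l$ give
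a bijection from the other entries to the $(d+1)$-tuples of numbers. It
further says that the $X_i$ are initial segments of the numbers, that
$|X_0|=e$, and that $D^+$ and $D^-$ obey the rule above. In any ledger
satisfying it, the balance is $p(\bar x)-p'(\bar x)$ for $x_i=|X_i|$.
This gives (i) and~(ii). One first-order interpretation, using tuples,
produces the members of $\mathcal K_e$ from the words
$(\{1,\dots,N\},<,X_0,\dots,X_r)$. The set of these words is first-order
definable, effectively in $e$, which gives~(iii).

\emph{The case of $\MSO$.}
Fix a two-counter machine such that the set $H$ of those $e$ for which it
halts from counter values $(e,0)$ is undecidable~\cite{Minsky}. Each
transition increments a counter $c\in\{1,2\}$, decrements it (if it is
positive), or checks that it is zero. A \emph{protocol} is a word
\[
\triangleright\,(\oplus_1)^e\;q_0\,B_0\;q_1\,B_1\cdots q_N\,B_N
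\]
in which the $q_t$ are states, $q_0$ is initial, $q_N$ is halting, and
$B_N\in\ominus_1^*\ominus_2^*$. For each $t<N$ we require a transition
from $q_t$ to $q_{t+1}$ such that
\[
B_t=(\ominus_1\oplus_1)^{n_1}(\ominus_2\oplus_2)^{n_2}\,z
\]
for some $n_1,n_2$, where $z=\oplus_c$ if the transition increments $c$,
$z=\ominus_c$ if it decrements $c$, and $z$ is empty and $n_c=0$ if it
checks $c$ for zero. So the numbers of letters $\ominus_c$ and $\oplus_c$
in $B_t$ are the values of counter $c$ before and after a legal step, and
every legal step has such a block. The permitted blocks form star-free
languages. Hence the set of protocols is first-order definable,
effectively in~$e$.

An occurrence of $\oplus_c$ is \emph{booked} on $(t,c)$ if $q_t$ is the
next state letter. An occurrence of $\ominus_c$ is booked on $(t,c)$ if
$q_t$ is the last state letter before it. Let $\tau$ have a predicate for
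each letter. The sentence $\alpha_e$ says that the entries spell a
protocol, that the deposits are the occurrences of $\oplus_1,\oplus_2$ and
the withdrawals those of $\ominus_1,\ominus_2$, and that two of these have
the same account exactly if they are booked on the same pair. Such a
ledger is balanced exactly if every block starts from the counter values
left by the preceding one, and $B_0$ from $(e,0)$. This says that the
protocol describes a halting run, and (i) follows.

Let $\mathcal K_e$ have one ledger for each protocol. Its accounts are
the pairs $(t,c)$ in lexicographic order, and $\acc$ is given by the
booking on $D^+\cup D^-$ and is the first account elsewhere. Then (ii)
holds. The ledger is obtained from the protocol by a copying
interpretation, which gives~(iii).
\end{proof}

We now turn ledgers into partial orders. The set $\Pi$ contains
propositions for six sorts of worlds, called \emph{ticks}, \emph{tokens},
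\emph{stations}, \emph{ends}, \emph{links} and \emph{probes}. It also
contains one proposition for each unary predicate and each function
symbol of the two signatures in Lemma~\ref{families}, and a proposition
$\mathit{rung}$ that is only used for Theorem~\ref{thmvar}(ii).

Let $\Led$ be a ledger with first entry $m$ and last entry $n$. The
structure $\M_u(\Led)$ has the following worlds, listed by \emph{rank}.
\begin{enumerate}
\item Ticks $t_1,\dots,t_n$, which see nothing. Put
$T_a=\{t_1,\dots,t_a\}$, so that $T_0=\emptyset$.
\item A token $k_b$ for each $b\in D^+\cup D^-$, which sees
$T_{\acc(b)}$.
\item A station $s_a$ for each $a\leq n$. It carries the unary
predicates of $a$ and sees $T_a\cup K_a$, where
\[
K_a=\begin{cases}
\{k_b\colon \acc(b)=a\} & \mbox{if $a$ is an account,}\\
\{k_b\colon b\in D^+,\,b\leq a\}\cup\{k_b\colon b\in D^-,\,b>a\}
& \mbox{if $a$ is an entry.}
\end{cases}
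\]
Two ends $u$ and $v$, which see $T_n\cup K_m$ and $T_n\cup K_n$,
respectively.
\item For each function symbol $g$ and each $a$, a link labelled $g$
that sees $s_a$ and $s_{g(a)}$. Two unlabelled links, one seeing $u$ and
$s_m$, the other seeing $v$ and $s_n$. One probe, which sees $u$. Each of
these worlds also sees whatever its listed successors see.
\item The distinguished world $w$, of empty colour, which sees all
other worlds.
\end{enumerate}
The structure $\M_v(\Led)$ is the same, except that the probe sees $v$
and its successors instead of $u$ and its successors.

Edges lower the rank, and the ticks of a token are seen by every world
that sees the token. So both frames are strict partial orders of height
at most~$5$. If there is a single account, tokens see nothing and the
height is~$4$. For the reflexive choice of $\mathcal P_h$, add all loops.
In either case both structures are obtained from $\Led$ by copying
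interpretations, with the ends, the unlabelled links, the probe and $w$
represented as copies of the element~$0$.

\begin{lemma}\label{balanced}
If $\Led$ is balanced, then $\M_u(\Led),w\simC\M_v(\Led),w$.
\end{lemma}

\begin{proof}
Take the least equivalence that identifies each world with its namesake
in the other structure, all ticks with each other, tokens of the same
account with each other, and $u$ with $v$. The end $u$ sees the tokens of
the withdrawals and $v$ sees those of the deposits. As $\Led$ is
balanced, $u$ and $v$ have equally many successors in each class, and
hence so do the two probes. All ticks have no successors, tokens of the
same account have the same successors, and any other world has the same
successors as its namesake. So the equivalence is stable. By
Observation~\ref{stable}, loops do not affect this.
\end{proof}

For a first-order $\tau$-sentence $\alpha$ we define a first-order
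formula $\phi_\alpha$ about an arbitrary pointed structure $\M,w$. All
worlds mentioned range over $E[w]$. We write $T(x)$ and $K(x)$ for the
sets of ticks and of tokens seen by $x$. The formula is the conjunction of
four conditions.
\begin{itemize}
\item[(A1)] The sets $T(a)$, for stations $a$, are pairwise distinct and
form a chain under inclusion; we order the stations accordingly. For each
function symbol $g$ and station $a$ there is exactly one station
$b\leq a$ such that, for some link labelled $g$, the set of stations it
sees is $\{a,b\}$; we put $g(a)=b$. With the unary predicates given by the
propositions, the stations form a ledger that satisfies $\alpha$.
\item[(A2)] Every token is seen by an account. If the account $i$ sees
the token $k$, then $T(k)=T(i)$.
\item[(A3)] For any consecutive stations $a<b$ there is a link $\ell$
that sees both, has $T(\ell)=T(b)$, and satisfies the following if $a$ is
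an entry:
\begin{itemize}
\item if $b\in D^+$, then $K(\ell)=K(b)$, and $K(\ell)\setminus K(a)$
consists of one token, which is seen by $\acc(b)$;
\item if $b\in D^-$, then $K(\ell)=K(a)$, and $K(\ell)\setminus K(b)$
consists of one token, which is seen by $\acc(b)$;
\item otherwise $K(\ell)=K(a)=K(b)$.
\end{itemize}
\item[(A4)] There are exactly two ends, and they can be named $u,v$ so
that the following holds. Some link sees $u$ and the first entry and has
the same tokens as each of them. Some link sees $v$ and the last entry
and has the same tokens as each of them. Some probe sees $u$.
\end{itemize}

If $\Led\models\alpha$, then
\[
(\ast)\qquad
\M_u(\Led),w\models\phi_\alpha
\quad\mbox{and}\quad
\M_v(\Led),w\not\models\phi_\alpha ,
\]
with or without loops. Indeed, the ledger defined in (A1) is $\Led$
itself, (A2) is immediate, the links labelled $\pre$ witness (A3), and in
$\M_u(\Led)$ the unlabelled links and the probe witness (A4). In
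$\M_v(\Led)$ condition (A4) fails: as $m<n$, only $u$ shares a link with
the first entry, and the probe does not see $u$.

\begin{lemma}[invariance lemma]\label{invariance}
If no balanced ledger satisfies $\alpha$, then $\phi_\alpha$ is invariant
over all finite transitive frames.
\end{lemma}

\begin{proof}
Let $\M,w\simC\M',w'$ be finite and transitive, with
$\M,w\models\phi_\alpha$. We first show that all stations and both ends
of $\M$ are singular. By (A1), distinct stations see different numbers of
ticks, so the stations are singular. By (A1) and (A2), for every
account~$i$,
\[
K(i)=\{k\in E[w]\colon k \mbox{ is a token and } |T(k)|=|T(i)|\}.
\]
So the sets $K(i)$ partition the tokens, and membership of a world of
$E[w]$ in $K(i)$ depends only on its type. Summing the changes prescribed
by (A3) from the first to the last entry, and using (A4), we find that
\[
|K(v)\cap K(i)|-|K(u)\cap K(i)|
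\]
is the balance of $i$. The ledger satisfies $\alpha$, so some balance is
non-zero. Hence $u$ and $v$ have different types, and both are singular.

Let $x\mapsto x'$ be the bijection of Lemma~\ref{singular}. It preserves
colours, and by part~(i) of that lemma it preserves which stations and
ends are seen by each link and each probe. We check the four conditions
in $\M'$.

Let $a<b$ be consecutive stations, with $\ell$ as in (A3). The set
$E[\ell]\setminus E[b]$ contains no tick, whereas $E[\ell]\setminus E[a]$
does. By Lemma~\ref{singular}(ii) and transitivity,
$T(a')\subsetneq T(\ell')=T(b')$. So the tick sets of the stations of
$\M'$ form a strict chain in the same order. The functions are determined
by this order and by the stations seen by the links. Thus $a\mapsto a'$
is an isomorphism of ledgers, and (A1) holds in $\M'$.

An account $i$ sees \emph{all} worlds of $E[w]$ of the types that occur
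in $K(i)$, and no other tokens. Since $i'$ and $w'$ have the same numbers
of successors of each type as $i$ and $w$, it follows that
$K(i')=\{k'\colon k\in K(i)\}$. In particular, every token of $\M'$ is
seen by an account. For $k'\in K(i')$, transitivity gives
$T(k')\subseteq T(i')$, and these sets have the same finite size. So they
are equal, and (A2) holds in $\M'$.

Each remaining requirement in (A3) and (A4) concerns a link $\ell$ and a
singular world $y$ seen by $\ell$. By transitivity, it says either that
$E[\ell]\setminus E[y]$ contains no token, or that it contains exactly one
token and that this token lies in $K(i)$ for a specified account $i$. The
sets $K(i)$ and $K(i')$ are given by the same types. So these
requirements pass to $\M'$ by Lemma~\ref{singular}(ii).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thmFO} and~\ref{thmMSO}]
Let $(L,h)$ be $(\FO,4)$ or $(\MSO,5)$, and take $H$, $\alpha_e$ and
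$\mathcal K_e$ from Lemma~\ref{families} for $L$. For
$\Led\in\mathcal K_e$ the structures $\M_u(\Led)$ and $\M_v(\Led)$ lie in
$\mathcal P_h$. Say that $\psi\in L$ \emph{passes test $e$} if
\[
\M_u(\Led),w\models\psi
\quad\mbox{and}\quad
\M_v(\Led),w\not\models\psi
\qquad\mbox{for all }\Led\in\mathcal K_e .
\]
This is decidable: pull $\psi$ back along the two copying interpretations
and apply Lemma~\ref{families}(iii). Hence
\[
S=\{e\colon\mbox{some }\psi\in\Phi\mbox{ passes test }e\}
\]
is recursively enumerable.

If $e\in H$, then $\mathcal K_e$ contains a balanced ledger. By
Lemma~\ref{balanced}, no formula that is invariant over $\mathcal P_h$
passes test $e$. So $S\subseteq\N\setminus H$. As $\N\setminus H$ is not
recursively enumerable, there is some $e\notin H\cup S$. For this $e$, the
formula $\phi_{\alpha_e}$ is invariant over all finite transitive frames
by Lemmas~\ref{families}(i) and~\ref{invariance}. It passes test $e$ by
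$(\ast)$, and so does every formula equivalent to it over $\mathcal P_h$.
Since $e\notin S$, no such formula is in $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmvar}]
The preceding argument used four things: that the two structures lie in
the class and arise by copying interpretations, Lemma~\ref{balanced},
property $(\ast)$, and Lemma~\ref{invariance}. We modify the construction
so as to retain them. Note that $\phi_\alpha$ ignores worlds that have
none of the six sorts.

(i) In our structures the colour of a world determines its rank. Number
the possible colours injectively by integers $\kappa(\gamma)\geq 2$, so
that colours of higher rank get higher numbers. Add dead ends
$z_1,z_2,\dots$, as many as the largest number used, and let every old
world of colour $\gamma$ also see $z_1,\dots,z_{\kappa(\gamma)}$. Then
erase all colours, and add all loops in the reflexive case. The resulting
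structures lie in $\mathcal P_6$ and arise by copying interpretations.
Lemma~\ref{balanced} persists, with each $z_j$ equivalent to its namesake.

The $z_j$ are the only worlds that satisfy $\neg\diam{2}\top$. So a world
had colour $\gamma$ exactly if $\kappa(\gamma)$ of its successors, and no
more, satisfy $\neg\diam{2}\top$. Each erased proposition is thus defined
by a $\CML$-formula without propositions, which is false at the $z_j$.
Substitute these formulae into $\phi_\alpha$. Then $(\ast)$ persists. So
does Lemma~\ref{invariance}, because recolouring two equivalent
structures by the same $\CML$-formulae leaves them equivalent.

(ii) Use the strict versions of the structures. Put
\[
\beta:=\Box\bot\vee\Diamond(\mathit{rung}\wedge\neg\diff{3}\top),
\qquad
\phi_\alpha^*:=\phi_\alpha\wedge\beta\wedge\Box(\mathit{rung}\to\beta).
\]
Suppose that $\M,w\models\phi_\alpha^*$ on a L\"ob frame. By well-founded
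induction, $E[x]$ is finite for every rung $x\in E[w]$, and hence $E[w]$
is finite. If $\M',w'\simC\M,w$ is also based on a L\"ob frame, then
$E'[w']$ is finite too. The formula $\phi^*_\alpha$ only depends on the
generated substructures, and these are now finite. By
Lemmas~\ref{deltainv} and~\ref{invariance}, $\phi_\alpha^*$ is therefore
invariant over all L\"ob frames if no balanced ledger satisfies~$\alpha$.

List the worlds other than $w$ as $x_1,\dots,x_N$ by increasing rank, in
the same way in $\M_u(\Led)$ and $\M_v(\Led)$. A definable such listing
is obtained by taking the copies of $\Led$ one after the other. Add rungs
$c_0,\dots,c_N$, all seen by $w$, where $c_j$ sees $x_1,\dots,x_j$ and
$c_0,\dots,c_{j-1}$. The frames remain strict partial orders and arise by
copying interpretations. Now $\beta$ holds at $w$ and at all rungs, so
$(\ast)$ holds for $\phi_\alpha^*$. Lemma~\ref{balanced} persists, with
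each rung equivalent to its namesake.
\end{proof}

\section{Characterisation theorems through twins}

We turn to the positive side. Both theorems of this section hold for
every finite set of propositions.

\begin{theorem}\label{thmthree}
Let $h\leq 3$. Over the class of finite strict partial orders of height at
most $h$, an $\MSO$-formula is invariant if, and only if, it is equivalent
to a formula of $\CMLD$.
\end{theorem}

Together with Theorem~\ref{thmFO} this locates the threshold.

\begin{corollary}
In a finite signature containing $\Pi$, an effective $\FO$-syntax over the
finite strict partial orders of height at most $h$ exists if, and only if,
$h\leq 3$.
\end{corollary}

The \emph{modal cube} consists of the fifteen frame classes defined by
combinations of seriality, reflexivity, symmetry, transitivity and the
Euclidean property. We use the names of the corresponding logics for the
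classes of their \emph{finite} frames.

\begin{theorem}\label{thmcube}
\mbox{}
\begin{itemize}
\item[(i)] Over each of $\mathrm K$, $\mathrm{KD}$, $\mathrm{KT}$,
$\mathrm{KB}$, $\mathrm{KDB}$, $\mathrm{KTB}$, $\mathrm{K45}$,
$\mathrm{KD45}$, $\mathrm{KB5}$ and $\mathrm{S5}$, the invariant
first-order properties are exactly those definable in $\CML$.
\item[(ii)] Over $\mathrm{K5}$ and $\mathrm{KD5}$, they are exactly those
definable in $\CMLD$, and $\CML$ does not suffice.
\item[(iii)] Over $\mathrm{K4}$, $\mathrm{KD4}$ and $\mathrm{S4}$, there
is no effective $\MSO$-syntax.
\end{itemize}
\end{theorem}

A set of worlds, not containing the distinguished one, is a set of
\emph{twins} if all its permutations are automorphisms. We use the
following standard consequence of the Ehrenfeucht--Fra\"\i ss\'e game for
$\MSO$: the second player plays as on a pure set inside the set of twins,
and copies moves outside it.

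\begin{fact}\label{twins}
For every $\phi\in\MSO$ there is $t\geq 2$ such that adding a further twin
to a finite set of at least $t$ twins never changes the truth value of
$\phi$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thmthree}]
One direction is Lemma~\ref{deltainv}. For the other, let $\phi$ be
invariant, take $t$ from Fact~\ref{twins}, and put $c=2t+2$. It suffices
to consider generated structures. The worlds in $E[w]$ are \emph{leaves},
which see nothing, and \emph{middle worlds}, which see a non-empty set of
leaves. Let $n_\gamma$ be the number of leaves of colour $\gamma$, and
$n_\gamma(x)$ the number of those seen by the middle world $x$. The
\emph{profile} of $x$ consists of its colour and the numbers $n_\gamma(x)$
and $n_\gamma-n_\gamma(x)$, counted up to $c$. The profile of $\M,w$
consists of the colour of $w$, the $n_\gamma$, and the numbers of middle
worlds of each profile, all counted up to $c$. There are finitely many
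profiles of structures. Each is definable in $\CMLD$, where
$\diff{m}(\gamma\wedge\Box\bot)$ counts the leaves of colour $\gamma$
missed by a middle world. So it suffices to show that the profile
determines the truth value of $\phi$.

By invariance, this value depends only on the colours and the exact
numbers $n_\gamma$ and $n_\gamma(x)$, not on which leaves are seen. Fix
$\gamma$ with $n_\gamma\geq c$. Let $S$ be a set of middle worlds such
that $n_\gamma(x)\geq t$ for $x\in S$ and $n_\gamma-n_\gamma(x)\geq t$ for
all other middle worlds. We may arrange that some $t$ leaves of colour
$\gamma$ are seen by precisely the middle worlds in $S$, and then add a
twin. Hence:
\begin{itemize}
\item[$(\dagger)$] the value of $\phi$ does not change if $n_\gamma$ and
all $n_\gamma(x)$ for $x\in S$ are increased by one.
\end{itemize}
Call $x$ \emph{low} if $n_\gamma(x)\leq t$, \emph{high} if
$n_\gamma-n_\gamma(x)\leq t$, and \emph{central} otherwise. No world is
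both low and high. Applying $(\dagger)$ to the set $S_0$ of worlds that
are not low, we can increase $n_\gamma$ at will. This preserves the three
kinds, the number of leaves seen by each low world, and the number missed
by each high world. Next let $x$ be central with $n_\gamma(x)>t+1$.
Applying $(\dagger)$ to $S_0\setminus\{x\}$ gives the same numbers as
first decreasing $n_\gamma(x)$ by one and then applying $(\dagger)$ to
$S_0$. So this decrease does not affect $\phi$, and we can achieve
$n_\gamma(x)=t+1$ for all central $x$.

Now take two structures with the same profile. For each $\gamma$, either
they have the same $n_\gamma<c$, or we raise $n_\gamma$ to a common value
and treat the central worlds as above. Afterwards the numbers
$n_\gamma(x)$ are determined by the original profile of $x$, in the same
way in both structures. Enumerate the leaves of each colour, and let every
$x$ see the first $n_\gamma(x)$ of them. Middle worlds of the same
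original profile are now twins. The structures differ only in the sizes of
these sets of twins, which are equal or both at least $c$. By
Fact~\ref{twins} they agree on $\phi$.
\end{proof}

For the first six classes of Theorem~\ref{thmcube} we only need to
transfer known results. A \emph{two-way} counting bisimulation is one that
matches predecessors as well as successors.

\begin{fact}[Otto]\label{known}
Over the class of all finite frames, an $\FO$-formula that is invariant
under $\simC$ is equivalent to a $\CML$-formula~\cite{Otto}. One that is
invariant under two-way counting bisimulation is equivalent to a formula
of $\CML$ with graded converse modalities; see
\cite[Theorem~7]{KuusistoLutz}.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thmcube}]
Part (iii) is an instance of Theorem~\ref{thmvar}(i). In (i) and (ii) the
logics named are invariant and contained in $\FO$. So let $\phi\in\FO$ be
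invariant over the class in question. The case of $\mathrm K$ is
Fact~\ref{known}.

\emph{The class $\mathrm{KB}$.} From any $\M$ form a symmetric structure
on $W\times\{0,1\}$, with colours from $W$ and distinguished world
$(w,0)$, by joining $(x,0)$ and $(y,1)$ whenever $x$ sees $y$. This
copying interpretation turns two-way equivalent structures into
$\simC$-equivalent ones, and for symmetric $\M$ its result is equivalent
to $\M$. So the pull-back of $\phi$ is two-way invariant and agrees with
$\phi$ on symmetric frames. Apply Fact~\ref{known} and replace converse
modalities by forward ones.

\emph{The classes $\mathrm{KD}$ and $\mathrm{KDB}$.} Adding a loop at
each dead end preserves $\simC$ and symmetry, produces a serial frame, and
leaves serial frames unchanged. Pull $\phi$ back along this operation and
use the result for $\mathrm K$ or $\mathrm{KB}$.

\emph{The classes $\mathrm{KT}$ and $\mathrm{KTB}$.} Let $\M^2$ be the
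structure on $W\times\{0,1\}$ in which $(x,i)$ sees $(y,1-i)$ whenever $x$
sees $y$. It is loop-free, equivalent to $\M$, and symmetric if $\M$ is.
By Observation~\ref{stable}, the first-order property that $\phi$ holds in
the reflexive closure of $\M^2$ is invariant over $\mathrm K$ or
$\mathrm{KB}$, respectively. So it is defined by some $\chi\in\CML$. By
the same observation, a structure in our class satisfies $\phi$ exactly if
it satisfies $\chi$ after its loops are removed. To express this in
$\CML$, recursively replace $\diam{k}\psi$ in $\chi$ by
$(\psi\wedge\diam{k+1}\psi)\vee(\neg\psi\wedge\diam{k}\psi)$.

\emph{The six Euclidean classes.} In a Euclidean frame, $E$ is an
equivalence relation on the worlds that have a predecessor. So a generated
structure is a single dead end, or consists of $w$ and a set
$C\supseteq E[w]\neq\emptyset$ in which every world sees exactly $C$. In
$\mathrm{KB5}$ and $\mathrm{S5}$ we then always have $w\in C$. In the
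other four classes we may assume $w\notin C$, since a world in $C$ is
equivalent to a new world of its colour that sees $C$. In either case the
structure is determined by the colour of $w$ and the numbers of worlds of
each colour $\gamma$ in $E[w]$ and in $C\setminus E[w]$. By
Fact~\ref{twins}, these numbers matter for $\phi$ only up to $t+1$. They
are described by the formulae $\diam{k}\gamma$ and
$\Diamond\diff{k}\gamma$, so $\phi$ is expressible in $\CMLD$. In
$\mathrm{K45}$, $\mathrm{KD45}$, $\mathrm{KB5}$ and $\mathrm{S5}$ the
frames are transitive, so that $C=E[w]$ and $\CML$ suffices.

Finally, consider two structures with empty colours in which $w\notin C$
sees $c$ worlds, where $|C|=c$ in one and $|C|=c+1$ in the other. Both lie
in $\mathrm{KD5}$. Every world has at least $c$ successors, so they agree
on all $\CML$-formulae with grades up to $c$. They differ on
$\Diamond\diff{1}\top$, which completes~(ii).
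\end{proof}

\paragraph*{Remarks.}
The characterisation of basic modal logic is due to van
Benthem~\cite{Benthem} and, in the finite, to Rosen~\cite{Rosen}. The
graded versions are due to de~Rijke~\cite{deRijke} and Otto~\cite{Otto},
who also credits unpublished work of Lukas. De~Rijke's compactness argument
relativises to elementary classes, so $\CML$ is expressively complete over
the class of all transitive frames, finite and infinite. For plain
bisimulation, Dawar and Otto~\cite{DawarOtto} show that basic modal logic
remains complete over L\"ob frames, and that over finite transitive frames
it is incomplete but can be repaired by additional modalities.
Theorem~\ref{thmvar} shows that neither result has a graded counterpart
within $\MSO$. Kazakov and Pratt-Hartmann~\cite{KazakovPH} exploited the
combination of counting and transitivity in their study of satisfiability.
The three classes in Theorem~\ref{thmcube}(iii) correspond to the cases
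that they prove \textsc{NExpTime}-complete.

The closest negative results concern \emph{global} counting, in the
setting of graph neural networks. Hauke and Wa{\l}\c{e}ga~\cite{Hauke}, and
then Funk and Kojelis~\cite{Funk}, use linear orders to show that
two-variable counting logic misses an invariant first-order property. The
idea of making worlds identifiable through pairwise different degrees,
which we use for stations, appears in~\cite{Hauke}. Those results refute
one candidate logic, whereas ours exclude all effective candidates within
$\MSO$ over the frame classes stated. The general question whether a
preservation theorem that fails in the finite can be rescued by a new
syntax was put forward by Alechina and Gurevich~\cite{AlechinaGurevich}.
The pattern of playing a decidable theory against an enumeration of
formulae goes back at least to Stolboushkin and
Taitslin~\cite{StolboushkinTaitslin}, who used it for finite database
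queries. The coding of computations by equations between adjacent blocks in
Lemma~\ref{families} is classical.

Our copying interpretations can also define a linear order on the worlds.
So Theorem~\ref{thmMSO} extends to order-invariant $\MSO$, and in
particular to modular counting. Some bound on the ambient logic is needed,
however. A finite transitive $\M,w$ has a transitive normal form that
depends only on its type: enumerate the worlds of each type in $E[w]$, add
a new distinguished world in place of $w$, and let every world see the
appropriate initial segment of each enumeration. Evaluating first-order
formulae on this normal form gives an effective list of invariant
polynomial-time properties that includes all invariant first-order ones.
By Theorem~\ref{thmMSO}, this list cannot be translated effectively into
$\MSO$. We leave open whether Theorem~\ref{thmMSO} holds at height~$4$, and
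whether an effective syntax exists over finite partial orders of each
bounded width.

\end{document}
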